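# The Multipath Gain in Max-min Fair Wireless Rate Control: Perron-Frobenius Bounds, Extremal Networks and a Rounding Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cai, Tan and Low solved the weighted max-min rate and power control problem for wireless networks in which every source uses one path. How much better can a network do if each source may split its traffic over $t$ candidate paths? The obvious bound on the gain over the best single-path routing is $t$. For the CDMA (linear) rate function, single-hop paths, arbitrary channel gains and at most $\sqrt{t-1}$ affine power constraints, we show that the supremum of the gain is exactly $2\sqrt{t-1}$. With more power constraints, we determine it to within an additive 1. For the same rate function, one power constraint, and paths of at most $H\le t/2$ hops that do not interfere with themselves, the supremum lies between $2\sqrt{H(t-H)}$ and $2\sqrt{Ht-1}$. Self-interference costs one explicit extra term when the gains are symmetric, the noise is uniform and only the total power is constrained. In the single-hop CDMA case, a randomized algorithm rounds any given split in expected polynomial time, with a loss arbitrarily close to our upper bound. Our lower bounds hold for every rate function admitted by Cai, Tan and Low, including the Shannon capacity function.

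**Index Terms**—Max-min fairness, power control, multipath routing, nonnegative matrix theory, integrality gap, Kadison-Singer problem

## I. INTRODUCTION

A wireless terminal can often reach its destination through several base stations, carriers or relays. Using these routes at the same time requires packet reordering and extra signaling, so a designer needs to know what can be gained. Under power control the question is nonlinear. A link has no fixed capacity, and the rate that it supports depends on the load of every link that it hears.

Cai, Tan and Low [1] showed that, once each source has a path, weighted max-min rate control decouples into a network layer problem and a link layer problem. For the CDMA rate function, the optimal rate is the reciprocal of a Perron-Frobenius eigenvalue. No power control can improve on their solution for the given paths. In this paper, we ask how far it can be improved by dropping the single-path restriction, when the benchmark is the *best* choice of single paths.

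The classical tool for such comparisons is randomized rounding [2], which has been applied to SINR scheduling with a loss logarithmic in the network size [3]. Joint base station association and max-min power control is studied in [4], and the best route of one flow is compared with the capacity of a relay network in [5]. To our knowledge, the worst-case gain from splitting has not been determined in the model of [1].

The closest mathematical results come from the Kadison-Singer problem. After a symmetrization, the theorem of Marcus, Spielman and Srivastava [6] gives the bound $2\sqrt{2t}+2$ for uniform splits over single-hop paths with noise ignored. More general selector theorems appear in [7]. The paving estimate of Leake and Ravichandran [8] has the leading term that corresponds to $2\sqrt t$, and the order $\sqrt{Ht}$ occurs in multi-paving [9]. The number $2\sqrt{t-1}/t$ is a paving bound in certain von Neumann algebras [10]. Recent polynomial-time algorithms for the Kadison-Singer problem [11], [12], [13] come with larger constants than the existence theorems. These works explain the square root. They do not give the exact constant for nonnegative matrices and arbitrary splits, or networks that approach it.

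Our contributions are the following.

1. For the CDMA rate function, we bound the multipath gain independently of the network size. For single-hop paths and at most $\sqrt{t-1}$ power constraints, the bound is $2\sqrt{t-1}$. Extensions cover more constraints and, under conditions on self-interference, multihop paths.
2. We construct networks showing that $2\sqrt{t-1}$ is optimal for every $t\ge2$, and that the extensions are nearly optimal.
3. In the single-hop CDMA case, we round any split with a loss within a factor $(1+\delta)^2$ of our bound. The expected number of iterations is linear in the number of sources.

Several ingredients have precedents. Our main estimate follows the pattern of the Heilmann-Lieb recursion [14], applied to a polynomial of the kind studied by Shearer [15] and by Scott and Sokal [16]. The multihop step extends a comparison proved for direct sums in [9, Theorem 6]. The extremal networks resemble the graphs without independent transversals in [17]. The algorithm draws on resampling [18], [19], cycle popping [20] and randomness recycling [21].

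Section II gives the model. Section III contains the bounds, the constructions and the algorithm. Section IV evaluates some cases, and Section V concludes. The underlying matrix theorem is proved in the appendix.

We use the following notation.

- Inequalities between vectors or matrices are entrywise. We write $\mathbf A\prec\mathbf B$ if $\mathbf B-\mathbf A$ is positive definite.
- $\mathbf A_{I,J}$ is the submatrix with rows in $I$ and columns in $J$, and $\mathbf A_I=\mathbf A_{I,I}$. An empty determinant equals 1.
- $\rho(\mathbf A)$ is the spectral radius, and $\lambda_{\max}(\mathbf A)$ is the largest eigenvalue of a symmetric matrix.

## II. SYSTEM MODEL

We use the physical layer of [1]. There are $L$ links, with gains $G_{lj}\ge0$, $G_{ll}>0$ and noise powers $n_l>0$. Put $F_{ll}=0$, $F_{lj}=G_{lj}/G_{ll}$ for $j\ne l$, and $v_l=n_l/G_{ll}$. Under the power vector $\mathbf p\ge\mathbf 0$, link $l$ supports the rate $C(\mathsf{SINR}_l(\mathbf p))$, where
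$$\mathsf{SINR}_l(\mathbf p)=\frac{p_l}{(\mathbf{Fp}+\mathbf v)_l}.$$
There are $M$ power constraints $\mathbf{Dp}\le\bar{\mathbf p}$, where $\bar{\mathbf p}>\mathbf 0$ and $\mathbf D\ge\mathbf 0$ has no zero column.

We call $C$ *admissible* if it is continuous and strictly increasing, with $C(0)=0$ and $0<C'(0)<\infty$. Conditions C1–C3 of [1] imply this. Examples are the CDMA function $C(z)=z$ and the Shannon function $C(z)=\log(1+z)$.

Source $s\in\{1,\dots,S\}$ has a weight $\nu_s>0$ and a nonempty set $\mathcal P_s$ of at most $t$ candidate paths, where $t\ge2$. Each path has at most $H$ links. Paths may share links, but paths of different sources are treated as distinct objects. A *split* $\mathbf x$ assigns a probability vector $(x_\pi)_{\pi\in\mathcal P_s}$ to every source. Its link loads and its weighted max-min rate are
$$w_l(\mathbf x)=\sum_s\nu_s\sum_{\pi\in\mathcal P_s:\,l\in\pi}x_\pi,$$
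$$\tau(\mathbf x)=\max\{\tau:\ \tau w_l(\mathbf x)\le C(\mathsf{SINR}_l(\mathbf p))\ \forall l,\ \ \mathbf{Dp}\le\bar{\mathbf p},\ \mathbf p\ge\mathbf 0\}.$$

When $\mathbf x$ is 0-1 valued, this is problem (4) of [1]. Let $\tau_{\rm sp}$ be the maximum of $\tau(\mathbf x)$ over these single-path routings, and let $\tau_{\rm mp}$ be the maximum over all splits. The *multipath gain* is $\tau_{\rm mp}/\tau_{\rm sp}$. Keeping only the most heavily used path of each source shows that it is at most $t$.

*Definition 1:* A network is *free of self-interference* if $F_{lj}=0$ whenever $l$ and $j$ lie on a common candidate path. It is *reciprocal* if $\mathbf G$ is symmetric, all $n_l$ are equal, and the only power constraint is $\mathbf 1^\top\mathbf p\le\bar p$.

Every single-hop network ($H=1$) is free of self-interference, whatever its gains. For $H>1$, the condition models paths whose hops use orthogonal channels.

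Our bounds are expressed through
$$\Gamma(N,M)=\inf_{\mu>M}\Big(\mu+\frac{N-1}{\mu}\Big)=\begin{cases}2\sqrt{N-1},& M\le\sqrt{N-1},\\[2pt] M+\dfrac{N-1}{M},& M>\sqrt{N-1}.\end{cases}\tag{1}$$

## III. THE MULTIPATH GAIN UNDER WEIGHTED MAX-MIN FAIRNESS

### A. Reduction to a Matrix Selection Problem

Let $C(z)=z$. Fix a split $\mathbf x$, write $\tau=\tau(\mathbf x)>0$, and discard the paths with $x_\pi=0$. We encode interference, noise and power constraints in one nonnegative matrix.

A *hop* of source $s$ is a pair $i=(\pi,l)$ with $\pi\in\mathcal P_s$ and $l\in\pi$. Let $V_s$ be the set of these hops, so that $|V_s|\le Ht$. Add one further index, $V_0=\{0\}$. Put
$$d_l=\frac1M\sum_m \frac{D_{ml}}{\bar p_m}>0.$$
For hops $i=(\pi,l)\in V_s$ and $j=(\pi',l')$, define
$$B_{ij}=\tau\nu_sF_{ll'},\qquad B_{i0}=\tau\nu_sv_l,\qquad B_{0j}=d_{l'},\qquad B_{00}=0.\tag{2}$$
The matrix $\mathbf B$ is irreducible, because every hop is joined to index 0 in both directions. Let $\mathbf X$ be diagonal, with entries $x_0=1$ and $x_i=x_\pi$ for $i=(\pi,l)$. Let
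$$\mathbf Y(a,K)=\operatorname{diag}(a,1/K,\dots,1/K),$$
with $a$ at index 0. We identify a single-path routing with the set $T$ consisting of its hops and the index 0.

*Lemma 1:* (a) There is a vector $\mathbf u>\mathbf 0$ with $\mathbf{XBu}\le\mathbf u$. In particular, $\rho(\mathbf{XB})\le1$.

(b) If $\rho((\mathbf Y(M,K)\mathbf B)_T)<1$, then $\tau(T)\ge\tau/K$.

*Proof of Lemma 1:* (a) Let $\mathbf p$ attain $\tau(\mathbf x)$. Put $u_0=1$, and $u_i=x_\pi\nu_sp_l/w_l(\mathbf x)>0$ for $i=(\pi,l)\in V_s$. The entries $u_i$ of the hops on a loaded link $l$ sum to $p_l$. Hence
$$(\mathbf{XBu})_i\le x_\pi\nu_s\tau(\mathbf{Fp}+\mathbf v)_l\le u_i,\qquad(\mathbf{XBu})_0\le\mathbf d^\top\mathbf p\le1.$$

(b) Let $\mathbf E=(\mathbf Y(M,K)\mathbf B)_T$. Rescaling $(\mathbf I-\mathbf E)^{-1}\mathbf 1$ gives $\mathbf q>\mathbf 0$ with $\mathbf{Eq}\le\mathbf q$ and $q_0=1$. Let $p'_l$ be the sum of $q_i$ over the hops of $T$ on link $l$. Adding the corresponding rows gives
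$$(\tau/K)\,w_l(T)\,(\mathbf{Fp}'+\mathbf v)_l\le p'_l.$$
Row 0 gives $\sum_m(\mathbf{Dp}')_m/\bar p_m\le1$, so $\mathbf p'$ satisfies every power constraint. ∎

### B. Upper Bounds

*Theorem 1:* Suppose $C(z)=z$ and the network is free of self-interference. Then
$$\tau_{\rm mp}\le\Gamma(Ht,M)\,\tau_{\rm sp}.$$
In particular, $\tau_{\rm mp}\le2\sqrt{t-1}\,\tau_{\rm sp}$ in every single-hop network with $M\le\sqrt{t-1}$.

*Proof of Theorem 1:* Take an optimal split and any $\mu>M$, and put $K=\mu+(Ht-1)/\mu$. We have $B_{ij}=0$ whenever $i$ and $j$ are hops of the same path. By Lemma 1(a), Theorem 6 in the appendix applies with $N=Ht$ and $a=M$, the groups being the paths. It gives a routing $T$ with $\rho((\mathbf Y(M,K)\mathbf B)_T)<1$. Lemma 1(b) yields $\tau_{\rm mp}\le K\tau_{\rm sp}$. Now take the infimum over $\mu$. ∎

All gains are assumed positive in [1], so a multihop path there does interfere with itself. We measure this by
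$$\sigma=\max_s\max_{\pi\in\mathcal P_s}\nu_s\,\rho(\mathbf F_\pi).$$
Thus $1/\sigma$ is the weighted rate at which the worst candidate path saturates when it operates alone with unlimited power.

*Theorem 2:* Suppose $C(z)=z$ and the network is reciprocal. Then
$$\frac1{\tau_{\rm sp}}\le\frac{2\sqrt{Ht-1}}{\tau_{\rm mp}}+\sigma.$$

*Proof of Theorem 2:* Take an optimal split, and let $n$ be the common noise power. Let $\boldsymbol\Lambda$ be diagonal, with entry $\tau\nu_s/G_{ll}$ at a hop $(\pi,l)\in V_s$ and entry $1/(n\bar p)$ at 0. By (2), $\boldsymbol\Lambda^{-1}\mathbf B$ is symmetric. Hence so is $\tilde{\mathbf B}=\boldsymbol\Lambda^{-1/2}\mathbf B\boldsymbol\Lambda^{1/2}$.

Write $\tilde{\mathbf B}=\mathbf B'+\mathbf B''$, where $\mathbf B''$ contains the entries between hops of the same path. The diagonal blocks of $\mathbf B''$ on the paths are similar to the matrices $\tau\nu_s\mathbf F_\pi$, so their eigenvalues are at most $\tau\sigma$. The matrix $\mathbf B'$ is symmetric and irreducible, and $\rho(\mathbf{XB}')\le1$.

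Let $\mu>1$ and $K=\mu+(Ht-1)/\mu$. Theorem 6 with $a=1$ gives a routing $T$ with $\mathbf B'_T\prec\operatorname{diag}(1,K,\dots,K)$. Therefore
$$\tilde{\mathbf B}_T\prec\operatorname{diag}(1,K+\tau\sigma,\dots,K+\tau\sigma),$$
that is, $\rho((\mathbf Y(1,K+\tau\sigma)\mathbf B)_T)<1$. Lemma 1(b) gives $1/\tau_{\rm sp}\le K/\tau+\sigma$. Take the infimum over $\mu$. ∎

*Remark 1:* Reciprocity cannot simply be omitted. Take one source with $t$ disjoint paths of $H$ links. Let each link hear only its predecessor, with unit gains. Put unit noise on the first links and a unit budget on the total power of the last links, and let the other noise powers and constraint weights tend to zero. Then $\sigma=0$, and a path carrying rate $r$ needs power $r^H$ on its last link. A uniform split gains $t^{1-1/H}$, which exceeds $2\sqrt{Ht}$ for fixed $H\ge3$ and large $t$.

### C. Extremal Networks

*Theorem 3:* Let $C$ be admissible, and let $\epsilon>0$.

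(a) If $1\le H\le t/2$, there is a reciprocal network, free of self-interference, whose multipath gain exceeds $2\sqrt{H(t-H)}-\epsilon$.

(b) If $1\le M\le t$, there is a single-hop network with $M$ power constraints whose multipath gain exceeds $\Gamma(t,M-1)-\epsilon$.

These networks have unit weights and link-disjoint paths. The lower bounds persist when all zero gains are replaced by a sufficiently small positive number.

*Proof of Theorem 3:* All direct gains and noise powers are 1. Links come in *pairs*. The two links of a pair have cross gain $g$ in both directions, and there is no other interference.

The product of the two SINRs in a pair is less than $g^{-2}$. So any single-path routing that uses both links of a pair has rate at most $C(1/g)$. Conversely, if $a,b>0$ and $ab<1$, the SINRs $a/g$ and $b/g$ are attained by the powers
$$\frac{a(1+b)}{g(1-ab)}\qquad\text{and}\qquad\frac{b(1+a)}{g(1-ab)}.\tag{3}$$

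(a) Arrange the sources in a tree, with the leaves at level 0 and the root at level $J\ge1$.

- Every source other than the root has $H$ *exit* paths, each consisting of one link.
- Every source at a level $k\ge1$ has $t-H$ *inner* paths, each consisting of $H$ links.
- Each inner path has its own child source at level $k-1$. The $H$ links of the path are paired with the $H$ exit links of that child.

Consider any single-path routing. The root uses an inner path. Move to the child of that path, and continue downward for as long as the current source uses an inner path. By level 0 at the latest, we reach a source that uses an exit link. That link is paired with a link on the path chosen by its parent. Hence $\tau_{\rm sp}\le C(1/g)$.

To construct a split, put $\theta=\pi/(J+2)$ and
$$\kappa=2\sqrt{H(t-H)}\cos\theta,\qquad z_k=\sqrt{\frac{t-H}{H}}\;\frac{\sin((k+2)\theta)}{\sin((k+1)\theta)}.\tag{4}$$
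Then $z_0,\dots,z_{J-1}>0$ and $z_J=0$. The identity $\sin((k+2)\theta)+\sin(k\theta)=2\cos\theta\sin((k+1)\theta)$ gives
$$Hz_0=\kappa,\qquad Hz_k+\frac{t-H}{z_{k-1}}=\kappa\quad(1\le k\le J).\tag{5}$$

At level $k$, label each exit path $z_k$ and each inner path $1/z_{k-1}$. By (5), the labels of every source sum to $\kappa$. The two labels in every pair of links have product 1.

Fix $\eta\in(0,1)$, and operate every link of a path labeled $z$ at SINR $(1-\eta)z/g$. By (3), this is feasible under a sufficiently large total power budget. Since $0<C'(0)<\infty$,
$$\frac{C((1-\eta)z/g)}{C(1/g)}\longrightarrow(1-\eta)z\qquad(g\to\infty).$$
The multipath gain is therefore at least $(1-\eta)\kappa-o(1)$. Choose $J$ large, $\eta$ small, and then $g$ large.

(b) If $M-1\le\sqrt{t-1}$, use (a) with $H=1$ and repeat the power constraint $M$ times. Otherwise fix $\kappa$ with $M-1<\kappa<\Gamma(t,M-1)$, and define $z_0=\kappa$ and $z_k=\kappa-(t-1)/z_{k-1}$. As long as $z_{k-1}>M-1$, we have
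$$0<z_k\le z_{k-1}-\big(\Gamma(t,M-1)-\kappa\big).$$
Let $J-1$ be the first index with $z_{J-1}\le M-1$.

Build the tree of (a) with $H=1$ and these labels, but change the root. It now has $t-M$ inner paths and $M$ interference-free links. Each of these $M$ links has its own constraint $p_l\le1/g$ and receives the label 1. If the root chooses one of them, its rate is at most $C(1/g)$. So we still have $\tau_{\rm sp}\le C(1/g)$. The labels of the root sum to
$$M+\frac{t-M}{z_{J-1}}\ge M+\frac{t-M}{M-1}=\Gamma(t,M-1)>\kappa.$$
Assign SINRs as before. The factor $1-\eta$ leaves slack in the $M$ constraints, so all other links can be included in the first constraint with small positive weights. Conclude as in (a), with $\kappa$ close to $\Gamma(t,M-1)$.

Finally, increasing cross gains cannot increase $\tau_{\rm sp}$, and the rates under a fixed power vector are continuous in $\mathbf G$. This proves the last assertion. ∎

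*Remark 2:* In (a), the budget can be made so large that any source, if alone, reaches an arbitrarily high rate on any one of its paths. The gain comes from interference between sources. Also, making the zero gains slightly positive keeps $\sigma$ arbitrarily small. So for $H\le t/2$, the coefficient in Theorem 2 cannot be reduced below $2\sqrt{H(t-H)}$, even under the assumptions of [1].

Table I combines Theorems 1 and 3. In its second row, the bounds differ by less than 1. In its third row, their ratio is at most $2/\sqrt3$, and it tends to 1 as $H/t\to0$.

| Class of networks | Lower bound | Upper bound |
|---|---|---|
| $H=1$, $M\le\sqrt{t-1}$ | $2\sqrt{t-1}$ | $2\sqrt{t-1}$ |
| $H=1$, $M\le t$ | $\Gamma(t,M-1)$ | $\min\{t,\Gamma(t,M)\}$ |
| $H\le t/2$, $M=1$, no self-interference | $2\sqrt{H(t-H)}$ | $\min\{t,2\sqrt{Ht-1}\}$ |
| $H=1$, $M\ge t$ | $t$ | $t$ |

TABLE I: Supremum of the multipath gain for the CDMA rate function.

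### D. Rounding a Single-Hop Split

Let $H=1$ and $C(z)=z$, so that each hop is a whole path. The following algorithm admits sources one at a time. When it rejects a link, it also evicts the sources on one cycle of interference through that link.

For a matrix $\mathbf E$ and a simple directed cycle $\gamma$, let $\mathbf E(\gamma)$ be the product of the entries along $\gamma$.

**Algorithm 1 (Rounding by Cycle Eviction):**

Initialization: Given a split $\mathbf x$, its rate $\tau(\mathbf x)$ and $\delta\in(0,1]$, form $\mathbf B$ by (2). Set
$$\mu=(1+\delta)\max\{M,\sqrt{t-1}\},\qquad K=\mu+\frac{t-1}{\mu},\qquad\mathbf E=\mathbf Y(M,(1+\delta)K)\,\mathbf B.$$
Write $h(T)=\det(\mathbf I-\mathbf E_T)$, and start with $T=\emptyset$.

1) Let $s$ be the first source with no hop in $T$. If there is none, let $s=0$. Draw $j\in V_s$ with probability $x_j$.

2) Compute $\phi=\mathbf E_{j,T}(\mathbf I-\mathbf E_T)^{-1}\mathbf E_{T,j}$.

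3) With probability $\max\{1-\phi,0\}$, add $j$ to $T$. If the added index is 0, output $T$ and stop.

4) If $j$ was not added, draw a cycle $\gamma\subseteq T\cup\{j\}$ through $j$ with probability proportional to $\mathbf E(\gamma)h(T\setminus\gamma)$. Replace $T$ by $T\setminus\gamma$.

5) Return to step 1.

*Theorem 4:* Suppose $H=1$ and $C(z)=z$. Algorithm 1 outputs a single-path routing $T$ with
$$\tau(T)\ge\frac{\tau(\mathbf x)}{(1+\delta)^2\,\Gamma(t,M)}.$$
The expected number of iterations is $O(S\delta^{-1}\log(8/\delta))$. Each iteration uses a number of arithmetic operations and random draws that is polynomial in $S$ and $t$.

*Proof of Theorem 4:* Call $T$ *valid* if $\rho(\mathbf E_T)<1$. This is equivalent to positivity of the leading principal minors of $\mathbf I-\mathbf E_T$ [22], and it is inherited by subsets. For valid $T$, the Schur complement formula and the cycle expansion of the determinant give
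$$h(T\cup\{j\})=(1-\phi)h(T),\qquad\phi\,h(T)=\sum_{\gamma\ni j}\mathbf E(\gamma)\,h(T\setminus\gamma).\tag{6}$$
An index is added only if $\phi<1$, so $T$ remains valid. Lemma 1(b) and $K\le(1+\delta)\Gamma(t,M)$ give the stated rate. Equation (6) also shows that $0<h(T)\le1$ for valid $T$.

The cycle in step 4 can be drawn one index at a time. Consider a prefix $j\to\cdots\to i$, and let $T'$ be $T$ with the prefix removed. Apply the second identity in (6) to $T'$, with the row $\mathbf E_{j,T'}$ replaced by $\mathbf E_{i,T'}$. It shows that the cycles with this prefix have total weight equal to the product along the prefix times
$$h(T')\big(E_{ij}+\mathbf E_{i,T'}(\mathbf I-\mathbf E_{T'})^{-1}\mathbf E_{T',j}\big).$$
This is computable in polynomial time.

It remains to count iterations. We use the notation of the appendix. For $U\subseteq\{1,\dots,S\}$, let $s(U)$ be the block chosen in step 1 when $[T]=U$. Define numbers $c_k(U)\ge0$ as follows. Initially $c_0(\emptyset)=1$, and all other values are zero. To form $c_{k+1}$, each $U\not\ni0$ contributes

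- $c_k(U)$ to the set $U\cup\{s(U)\}$, and
- $c_k(U)\,(\mathbf{XE})(\gamma)$ to the set $U\setminus[\gamma]$, for every $\gamma\in\mathcal C(s(U),U)$.

Write $x(T)=\prod_{i\in T}x_i$. We claim that, for every valid rainbow set $T$,
$$\Pr(\text{iteration }k\text{ ends in state }T)\le c_k([T])\,x(T)\,h(T).\tag{7}$$
This holds for the initial state $k=0$. Assume it for $k$, and let $U=[T]$. By (6), a move from $T$ to $T'=T\cup\{j\}$ carries probability at most
$$c_k(U)\,x(T)h(T)\,x_j(1-\phi)=c_k(U)\,x(T')h(T').$$
Given $T$ and $j$, the cycle $\gamma$ is evicted with probability at most $\mathbf E(\gamma)h(T\setminus\gamma)/h(T)$, again by (6). So a move to $T'=T\setminus\gamma$ carries probability at most
$$c_k(U)\,(\mathbf{XE})(\gamma)\,x(T')h(T').$$
The previous state and $j$ are determined by $(U,T')$ in the first case, and by $(U,T',\gamma)$ in the second. Summing proves (7) for $k+1$.

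Now let $\mathbf A=(1+\delta)\mathbf{XE}=\mathbf Y((1+\delta)M,K)\,\mathbf{XB}$, and put $f(U)=(1+\delta)^{-|U|}Z_{\mathbf A}(U)$. Since $\mu^2\ge t-1$ and $\mu\ge1+\delta$,
$$\frac{\mu-1/\mu}{K}\ge\frac{1-\mu^{-2}}2\ge\frac\delta4.$$
Lemmas 1(a) and 2 show that $f\ge0$, and that $f(U)\ge(\delta/8)^S$ if $0\notin U$. The recurrence (8) gives
$$f(U\cup\{s(U)\})+\sum_{\gamma\in\mathcal C(s(U),U)}(\mathbf{XE})(\gamma)\,f(U\setminus[\gamma])=\frac{f(U)}{1+\delta}.$$
Hence $\sum_Uc_k(U)f(U)\le(1+\delta)^{-k}$.

For each $U$, the numbers $x(T)$ over rainbow sets with $[T]=U$ sum to 1. By (7), the probability that the algorithm has not stopped after $k$ iterations is therefore at most
$$\sum_{U\not\ni0}c_k(U)\le(8/\delta)^S(1+\delta)^{-k}.$$
Summing the minimum of this bound and 1 over $k$ completes the proof. ∎

### E. Extension to Concave Link Rate Functions

For a nonlinear rate function, the gain depends on the operating SINR.

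*Theorem 5:* Let $C$ be admissible and concave. Suppose $H=1$, all weights are 1, and no link is a candidate for two sources. If $\tau_{\rm sp}\le C(\beta)$, then
$$\tau_{\rm mp}\le t\,C\big(\Gamma(t,M)\,\beta/t\big).$$
Conversely, for all $\beta,\epsilon>0$, some reciprocal network of this kind has $\tau_{\rm sp}\le C(\beta)$ and $\tau_{\rm mp}\ge t\,C(\beta/\sqrt t)-\epsilon$.

*Proof of Theorem 5:* Let $\mathbf p$ attain $\tau_{\rm mp}$. For each source, add the SINRs of its candidate links, and let $\lambda$ be the smallest of these sums. Jensen's inequality and $C(0)=0$ give $\tau_{\rm mp}\le tC(\lambda/t)$.

Now give the same network the CDMA rate function. Its multipath optimum is at least $\lambda$. Its single-path optimum is at most $\beta$, because every used link carries exactly one source. Theorem 1 gives $\lambda\le\Gamma(t,M)\beta$.

For the converse, take a root source with $t$ links. For each root link, take a child source with $t$ links, all having cross gain $1/\beta$ to and from that root link. Direct gains and noise powers are 1, and the other gains are 0. Every single-path routing contains two mutually interfering links, so $\tau_{\rm sp}\le C(\beta)$. The interference graph is a union of stars, and $\rho(\mathbf F)=\sqrt t/\beta$. Every common SINR below $\beta/\sqrt t$ is thus feasible with enough total power. ∎

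*Remark 3:* For $M\le\sqrt{t-1}$, the two bounds in Theorem 5 differ by a factor less than 2 inside $C$. For the Shannon function, this is less than one bit per candidate link at every SINR. By Theorem 3(a), the upper bound is asymptotically exact as $\beta\to0$.

## IV. NUMERICAL EXAMPLES

The following values are evaluations of the formulas above, for the CDMA rate function and one total power constraint.

Take $t=3$, $H=1$ and $J=2$ in (4). The network has seven sources, with $\kappa=2$, $z_0=2$ and $z_1=1$. In units of $1/g$, and in the limit of a large power budget:

- each of the four leaves sends at rate 2 on its only link;
- each of the two middle sources sends at rates $(1,\tfrac12,\tfrac12)$;
- the root sends at rates $(1,1)$.

Every source obtains rate 2, whereas no single-path routing exceeds rate 1. With $J=4$, there are 31 sources and $\kappa=\sqrt6\approx2.45$. By Theorem 1, no single-hop network with $t=3$ exceeds $2\sqrt2\approx2.83$.

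Table II lists other cases.

| $(t,H)$ | $(5,1)$ | $(10,1)$ | $(10,2)$ | $(20,2)$ | $(30,3)$ |
|---|---|---|---|---|---|
| Lower bound | 4 | 6 | 8 | 12 | 18 |
| Upper bound | 4 | 6 | 8.72 | 12.49 | 18.87 |

TABLE II: Bounds on the supremum of the multipath gain in networks free of self-interference.

## V. CONCLUSIONS

We studied how much the optimal single-path max-min rate of [1] can be improved by splitting traffic over $t$ paths. For single-hop CDMA networks with at most $\sqrt{t-1}$ power constraints, the answer is exactly $2\sqrt{t-1}$, and any split can be rounded efficiently at nearly this cost. We obtained nearly matching bounds for more constraints, for multihop paths under conditions on self-interference, and for concave rate functions with equal weights and unshared links.

We have not determined the exact constant for $H>1$ in general, or for $\sqrt{t-1}<M<t$. Our multihop proof is not algorithmic, and Algorithm 1 rounds a given split without finding the optimal one.

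## APPENDIX

### A. Selecting a Principal Submatrix with Small Perron-Frobenius Eigenvalue

Let an index set be partitioned into *blocks* $V_0=\{0\},V_1,\dots,V_S$, each of size at most $N$. Each block is partitioned into *groups*, which carry positive probabilities summing to 1 within the block. Let $\mathbf X$ be diagonal, with $x_i$ the probability of the group of $i$. A *selection* $T$ is a union of groups, one from every block.

*Theorem 6:* Let $\mathbf B$ be nonnegative and irreducible, with $\rho(\mathbf{XB})\le1$. Suppose $B_{ij}=0$ whenever $i$ and $j$ lie in the same group, including when $i=j$. Let $\mu>1$, $0<a<\mu$ and $K=\mu+(N-1)/\mu$. Then some selection $T$ satisfies
$$\rho\big((\mathbf Y(a,K)\mathbf B)_T\big)<1.$$

We need some definitions. For $U\subseteq\{0,\dots,S\}$, let $V_U=\bigcup_{s\in U}V_s$. A set, path or cycle of indices is *rainbow* if it meets each block at most once. We write $[I]$ for the set of blocks met by $I$. For a matrix $\mathbf A$ with zero diagonal, define
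$$Z_{\mathbf A}(U)=\sum_{I\subseteq V_U\text{ rainbow}}\det(-\mathbf A_I).$$
This is unchanged by diagonal similarity, and $Z_{\mathbf A}(\emptyset)=1$.

For $s\notin W$, let $\mathcal C(s,W)$ be the set of rainbow directed cycles $\gamma$ with $s\in[\gamma]\subseteq W\cup\{s\}$. In the permutation expansion of $\det(-\mathbf A_I)$, each cycle $\gamma$ contributes the factor $-\mathbf A(\gamma)$. Separating the cycle that meets $V_s$ gives
$$Z_{\mathbf A}(W\cup\{s\})=Z_{\mathbf A}(W)-\sum_{\gamma\in\mathcal C(s,W)}\mathbf A(\gamma)\,Z_{\mathbf A}(W\setminus[\gamma]).\tag{8}$$

Theorem 6 follows from three lemmas.

*Lemma 2:* Let $\mathbf Q\ge\mathbf 0$ have zero diagonal, with $\mathbf{Qu}\le\mathbf u$ for some $\mathbf u>\mathbf 0$. Let $\mu>1$, $0<a\le\mu$, $K=\mu+(N-1)/\mu$ and $\mathbf A=\mathbf Y(a,K)\mathbf Q$. Then, for every $U\subseteq\{1,\dots,S\}$,
$$Z_{\mathbf A}(U)\ge\Big(\frac{\mu-1/\mu}{K}\Big)^{|U|},\qquad Z_{\mathbf A}(U\cup\{0\})\ge\Big(1-\frac a\mu\Big)Z_{\mathbf A}(U).$$

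*Lemma 3:* Let $\mathbf E\ge\mathbf 0$ have zero diagonal. If $Z_{\mathbf{XE}}(U)>0$ for all $U$, then some selection $T$ has $Z_{\mathbf E_T}(U)>0$ for all $U$.

*Lemma 4:* Let $\mathbf E$ be real and symmetric, with $E_{ij}=0$ whenever $i$ and $j$ lie in the same block. If $Z_{\mathbf E}(U)>0$ for all $U$, then $\lambda_{\max}(\mathbf E)<1$.

*Proof of Theorem 6:* Let $\mathbf r$ and $\boldsymbol\ell$ be positive right and left Perron vectors of $\mathbf X^{1/2}\mathbf B\mathbf X^{1/2}$, and let $\boldsymbol\Delta=\operatorname{diag}(\sqrt{\ell_i/r_i})$. Let $\hat{\mathbf B}$ be the average of $\boldsymbol\Delta\mathbf B\boldsymbol\Delta^{-1}$ and its transpose. The vector $(\sqrt{r_i\ell_i})_i$ is both a right and a left Perron vector of $\mathbf X^{1/2}\boldsymbol\Delta\mathbf B\boldsymbol\Delta^{-1}\mathbf X^{1/2}$. Hence $\rho(\mathbf X\hat{\mathbf B})=\rho(\mathbf{XB})\le1$.

Put $\mathbf Y=\mathbf Y(a,K)$ and $\mathbf E=\mathbf Y^{1/2}\hat{\mathbf B}\mathbf Y^{1/2}$. The matrix $\mathbf{XE}$ is diagonally similar to $\mathbf{YX}\hat{\mathbf B}$. Lemma 2, applied to $\mathbf Q=\mathbf X\hat{\mathbf B}$ and its Perron vector, gives $Z_{\mathbf{XE}}(U)>0$ for all $U$. Take the selection $T$ from Lemma 3. Each block of $\mathbf E_T$ is a single group, so Lemma 4 gives $\lambda_{\max}(\mathbf E_T)<1$.

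Finally, $\mathbf E_T$ is the symmetric part of a nonnegative matrix similar to $(\mathbf{YB})_T$. Evaluating its quadratic form at a Perron vector of that matrix gives $\rho((\mathbf{YB})_T)\le\lambda_{\max}(\mathbf E_T)$. ∎

*Proof of Lemma 2:* After a diagonal similarity, we may assume $\mathbf u=\mathbf 1$. Then row 0 of $\mathbf A$ sums to at most $a$, and every other row sums to at most $1/K$. Write $Z=Z_{\mathbf A}$.

For $U\subseteq\{1,\dots,S\}$, $j\in V_U$ and $i\notin V_U$, define
$$\Psi_{ji}(U)=\sum A_{j_1j_2}\cdots A_{j_{k-1}j_k}A_{j_ki}\;Z\big(U\setminus[\{j_1,\dots,j_k\}]\big),$$
where the sum runs over all rainbow paths $j=j_1,\dots,j_k$ in $V_U$, with $k\ge1$. We prove by induction on $|U|$ the first bound of the lemma, together with
$$\sum_{i\notin V_U}\Psi_{ji}(U)\le\frac{Z(U)}{\mu}\qquad\text{for all }j\in V_U.\tag{9}$$
Both hold for $U=\emptyset$.

Let $s\in U$ and $W=U\setminus\{s\}$. For $j\in V_s$ and $i\notin V_W$, put
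$$\Phi_{ji}=A_{ji}Z(W)+\sum_{k\in V_W}A_{jk}\Psi_{ki}(W)\ge0.$$
Separating the first step of a path gives $\Psi_{ji}(U)=\Phi_{ji}$ for $i\notin V_U$. Equation (8) reads
$$Z(U)=Z(W)-\sum_{j\in V_s}\Phi_{jj}.\tag{10}$$
By (9) for $W$, the row sum bound, $\mu>1$ and $A_{jj}=0$,
$$\sum_{i\notin V_W}\Phi_{ji}\le\frac{Z(W)}K,\qquad\Phi_{jj}\le\frac{Z(W)}{\mu K}.\tag{11}$$

Fix $j\in V_s$. Apply the second bound in (11) to the other terms of (10), of which there are at most $N-1$. Since $K-(N-1)/\mu=\mu$, we get
$$Z(U)\ge\frac\mu KZ(W)-\Phi_{jj}.\tag{12}$$
Bounding $\Phi_{jj}$ as well gives $Z(U)\ge Z(W)(\mu-1/\mu)/K$, which proves the first bound. Moreover, (12) and the first bound in (11) give
$$\frac{Z(U)}\mu\ge\frac{Z(W)}K-\Phi_{jj}\ge\sum_{i\notin V_U}\Phi_{ji}.$$
Since $s$ and $j$ were arbitrary, this proves (9).

Finally, (8) and (9) give
$$Z(U\cup\{0\})=Z(U)-\sum_{k\in V_U}A_{0k}\Psi_{k0}(U)\ge(1-a/\mu)Z(U).\qquad∎$$

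*Proof of Lemma 3:* We first prove a standard monotonicity property (cf. [15], [16]). Let $\mathbf A\ge\mathbf 0$, and suppose $Z=Z_{\mathbf A}$ is positive on all subsets of $W'$. Then, for $W\subseteq W'$ and $s\notin W'$,
$$\frac{Z(W\cup\{s\})}{Z(W)}\ge\frac{Z(W'\cup\{s\})}{Z(W')}.\tag{13}$$
Use induction on $|W'|$. For $R\subseteq W$, remove the elements of $R$ one at a time from both $W$ and $W'$. The induction hypothesis at each removal gives
$$\frac{Z(W\setminus R)}{Z(W)}\le\frac{Z(W'\setminus R)}{Z(W')}.$$
Now divide (8) by $Z(W)$. Passing from $W$ to $W'$ does not decrease any subtracted term, and it adds further nonnegative ones. This proves (13).

We now fix the blocks one at a time. Let $s$ be the next block, and let $W'$ consist of all the others. For a group $\pi$ of block $s$, let $Z^\pi$ be obtained from the current $Z_{\mathbf{XE}}$ by setting $x_i=1$ on $\pi$ and $x_i=0$ on the rest of $V_s$. A rainbow set meets $V_s$ at most once, so $Z_{\mathbf{XE}}$ is the average of the $Z^\pi$ under the group probabilities. Hence some $\pi$ has $Z^\pi(W'\cup\{s\})>0$.

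On subsets of $W'$, the function $Z^\pi$ is unchanged and thus positive. By (13), it is also positive on every set containing $s$. Fix this $\pi$ and continue. At the end, $\mathbf X$ is the indicator of a selection $T$, and $Z_{\mathbf{XE}}=Z_{\mathbf E_T}$. ∎

*Proof of Lemma 4:* A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. By Hurwitz's theorem, fixing some variables of a stable polynomial at real values leaves a polynomial that is stable or identically zero.

Let $\mathbf W(\mathbf y)$ be diagonal, with entry $y_s$ throughout block $s$. Put
$$P(\mathbf y)=\det(\mathbf I-\mathbf W(\mathbf y)\mathbf E).$$
This real polynomial is stable, because $\mathbf W(\mathbf y)^{-1}-\mathbf E$ has negative definite imaginary part when every $\operatorname{Im}y_s>0$. It equals 1 on each coordinate axis, because the diagonal blocks of $\mathbf E$ vanish.

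Let $\mathcal L_s$ delete all terms of degree at least 2 in $y_s$. It preserves the values on the axes. It also preserves stability of polynomials $q$ with $q(\mathbf 0)=1$. To see this, fix the other variables in the upper half-plane. Then $q|_{y_s=0}\ne0$, the roots $\zeta$ of $q$ in $y_s$ satisfy $\operatorname{Im}\zeta\le0$, and
$$\mathcal L_sq=q|_{y_s=0}\Big(1-y_s\sum_\zeta\frac1\zeta\Big).\tag{14}$$
Since $\operatorname{Im}\sum1/\zeta\ge0$, this does not vanish when $\operatorname{Im}y_s>0$.

The polynomial $\mathcal L_0\cdots\mathcal L_SP$ is affine in each variable. Its values at the vertices of the cube $[0,1]^{S+1}$ are the numbers $Z_{\mathbf E}(U)$, so it is positive on the cube. We remove the operators one at a time using the following claim.

*Claim.* If $q$ is real and stable, equals 1 on the axes, and $\mathcal L_sq>0$ on the cube, then $q>0$ on the cube.

Fix $\bar{\mathbf y}$ in the cube. Let $b(\xi,\omega)$ be $q$ evaluated at $y_s=\xi$ and $y_r=\omega\bar y_r$ for $r\ne s$. Then $b$ is real and stable, $b(\xi,0)=1$, and $b(0,\omega)>0$ for $0\le\omega\le1$.

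For $\operatorname{Im}\omega>0$, the roots of $b(\cdot,\omega)$ lie in the closed lower half-plane. So $\operatorname{Im}(\partial_\xi b/b)\le0$ for real $\xi$, wherever $b\neq0$. Letting $\operatorname{Im}\omega\downarrow0$ shows that
$$\partial_\omega(\partial_\xi b/b)\le0\tag{15}$$
at every real point where $b\ne0$.

Suppose $b$ vanishes somewhere in a rectangle $[\xi_0,0]\times[0,1]$. Let $\omega_*>0$ be the least height at which it does. For $\omega<\omega_*$ and $\xi\in[\xi_0,0]$, integrating (15) over $[\xi,0]\times[0,\omega]$ gives $b(\xi,\omega)\ge b(0,\omega)$. Letting $\omega\uparrow\omega_*$ gives $b(\xi,\omega_*)>0$, a contradiction.

Thus all roots $\zeta$ of the real-rooted polynomial $b(\cdot,1)$ are positive. Formula (14) at $y_s=1$ gives $\sum1/\zeta<1$, so every root exceeds 1. Hence $b(\xi,1)>0$ for $0\le\xi\le1$, which proves the claim.

It follows that $P>0$ on the cube. In particular, $\det(\mathbf I-\xi\mathbf E)>0$ for $0\le\xi\le1$, so $\lambda_{\max}(\mathbf E)<1$. ∎
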